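# Classifying Binary Kernel Codebooks: Symmetry, Stripes and Decidable Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

A Binary Neural Network (BNN) can be compacted below one bit per weight by drawing all of its kernels from a small shared sub-codebook. This paper determines what that restriction costs in expressive power. We study stride-one networks on the plane, with odd kernel size and with unrestricted width, depth and pointwise shortcuts. For every sub-codebook, we show that its networks reproduce all local maps that respect the common symmetries of its codewords, except where the input locally belongs to a fixed family of striped images. We then characterize the sub-codebooks that reproduce every BNN on every input. There are only two obstructions: a pair of periodic images that no network can tell apart, and a side of the kernel that is blind to a frequency of prime-power order. Universality of a sub-codebook is therefore decidable. For sub-codebooks with no blind side, it is also decidable whether one given BNN can be reproduced.

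## 1. Introduction

A binary $3\times3$ kernel is one of 512 codewords, and trained BNNs use some codewords far more often than others. SNN [2] and Sparks [1] exploit this by keeping only a sub-codebook. Sparks shares between 16 and 128 codewords among all layers. Its authors also find that a wider or deeper compact model can outperform a standard BNN of similar cost.

This raises the question of whether width and depth can always make up for discarded codewords. Codebook size does not settle it: §4 gives sub-codebooks of 128 and 192 codewords with which no network can shift every image by one pixel. The linear span of the codewords does not settle it directly either, because nonlinear layers can recover filters outside the span. It is not even clear that an algorithm exists, since injectivity of a given two-dimensional local map is undecidable [18].

We answer the question for all binary sub-codebooks of odd kernel size, in the model of §3.1. That model has stride one, no image boundary, and arbitrary pointwise shortcuts.

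First, away from striped inputs, only symmetry matters (Theorem 1). A network inherits every rotation or reflection that fixes all of its codewords. Conversely, every local map with these symmetries can be reproduced at all pixels near which the input is not striped. Up to this exception, the $2^{512}-1$ sub-codebooks of $3\times3$ kernels fall into at most ten classes.

Second, we give a necessary and sufficient condition for a sub-codebook to reproduce every BNN with no exceptional inputs, and we show that it is decidable (Theorem 2).

Third, if the sub-codebook has no blind side, a local map can be reproduced on the whole plane as soon as it can be reproduced on each finite torus separately (Theorem 3). Exact reproduction of an individual BNN is then decidable as well.

## 2. Related Work

**Compacting BNNs.** SNN [2] and Sparks [1] learn sub-codebooks and evaluate them experimentally. Sparks builds on ReActNet [3], whose real-valued shortcuts motivate our model. Fixed binary filters [4] and plain shifts [5] have also been combined with learned pointwise layers.

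**Universality.** The universality theorems for convolutional networks in [6–8] let the kernels vary freely, whereas here they come from a prescribed finite set. Property 1 adapts the standard correspondence between message passing and color refinement [9, 10].

**Perfect colorings and tilings.** The colorings in §3.1 are signed versions of perfect colorings. For finitely many colors on the square grid, Puzynina [11] showed that every realizable parameter matrix has a periodic realization, and Krotov [12] classified coverings. Herva and Kari [13] give conditions that force periodicity on more general grids. We must allow infinitely many colors and cancellation between neighbors.

We borrow several tools. Lemma 2 is Tijdeman's dilation argument [14], in the form used by Kari and Szabados [15]. It is also central to the periodic tiling theorem [16, 17]. The differencing in Lemma 3 is the classical device behind the Darmois–Skitovich theorem. The evaluation of cyclotomic polynomials at 1 in §A.5 follows Coven and Meyerowitz [19], and deriving decidability from periodic witnesses goes back to Wang [20].

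## 3. Expressivity of a Sub-Codebook

In this section, we first describe the networks over a sub-codebook by a coloring process. We then classify sub-codebooks by symmetry, give the exact test for universality, and discuss the cost of simulation. All proofs are in the Appendix.

### 3.1. Networks over a Sub-Codebook

Let $K=2k+1\ge3$, let $Q_n=\{-nk,\dots,nk\}^2$, and put $Q=Q_1$. A *sub-codebook* is a nonempty set $\mathbb U\subseteq\{\pm1\}^Q$.

For a function $f$ on $\mathbb Z^2$, write $(T^qf)(p)=f(p+q)$, with $T_1=T^{(1,0)}$ and $T_2=T^{(0,1)}$. A *filter* is a Laurent polynomial $w=\sum_q w(q)T^q$, so $wf$ is the usual convolution. Codewords are regarded as filters.

An *image* is a map $x:\mathbb Z^2\to\{\pm1\}^C$. It is *periodic* if it has some period $M$ along both axes, that is, if it is an $M\times M$ image with circular padding. A *local map* $F$ outputs at each pixel $p$ a fixed real function of the pattern of $x$ on $p+Q_n$, for some $n$.

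A *$\mathbb U$-network* starts from the input channels and creates finitely many further channels. Each new channel is one of the following:

- a convolution $\sum_j u_jz_j$, where $u_j\in\mathbb U$ and the $z_j$ are earlier $\pm1$-valued channels;
- an affine combination of earlier channels at the same pixel, which covers normalization and shortcuts;
- the sign of an earlier channel.

The last channel is the output. We call $\mathbb U$ *universal* if its networks compute every local map. The full codebook is universal, since half the difference of two suitable codewords is a shift. Thus $\mathbb U$ is universal exactly when it reproduces every BNN.

For a symbol $a$, let $[a]$ be a formal basis vector. Define colors by
$$c_x^0(p)=x(p),\qquad c_x^{t+1}(p)=\Big(c_x^t(p),\ \Big(\sum_{q\in Q}u(q)\,[c_x^t(p+q)]\Big)_{u\in\mathbb U}\Big),$$
and let $c_x(p)=(c_x^t(p))_{t\ge0}$. Two images are *confusable* if $c_x(0)=c_{x'}(0)$.

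More generally, let $Y$ be any set of colors. A *table* is a family $(A_u)_{u\in\mathbb U}$ of linear operators on the vector space $\mathbb C[Y]$ with basis $Y$. A coloring $c:\mathbb Z^2\to Y$ *obeys* the table if
$$\sum_{q\in Q}u(q)\,[c(p+q)]=A_u[c(p)]\qquad\text{for all }u\in\mathbb U,\ p\in\mathbb Z^2. \tag{1}$$
We write $[c]$ for the vector-valued function $p\mapsto[c(p)]$.

**Property 1.**

*(a) The maps computed by $\mathbb U$-networks are exactly the maps $x\mapsto\sigma\circ c_x^t$, where $t\ge0$ and $\sigma$ is real-valued.*

*(b) A local map $F$ is computed by a $\mathbb U$-network if and only if $F(x)(0)=F(x')(0)$ for all confusable $x,x'$. In particular, $\mathbb U$ is universal if and only if confusable images are equal.*

*(c) The colorings $c_x$ obey one common table. Conversely, if $c,c'$ obey the same table and $c(0)=c'(0)$, then $\theta\circ c$ and $\theta\circ c'$ are confusable for every $\theta:Y\to\{\pm1\}^C$.*

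### 3.2. Classification via Symmetry

Let $\Gamma$ be the group of those symmetries $\gamma$ of the square that satisfy $u\circ\gamma=u$ for every $u\in\mathbb U$. A local map is *$\Gamma$-equivariant* if $F(x\circ\gamma)=F(x)\circ\gamma$ for all $\gamma\in\Gamma$.

A *difference filter* is a finite product of factors $T^v-1$ with $v\ne0$.

**Lemma 1.** *There is a difference filter $D$, depending only on $K$, with the following property for every $\mathbb U$. If $c,c'$ obey the same table, $c(0)=c'(0)$ and $D[c]\neq0$, then $c=c'\circ\gamma$ for some $\gamma\in\Gamma$.*

We fix this $D$ and call an image *striped* if $Dx=0$. The name reflects the fact that each channel of such an image is a finite sum of patterns, each of which repeats along one direction [15].

**Theorem 1.** *Let $\mathbb U$ be any sub-codebook. Every $\mathbb U$-network is $\Gamma$-equivariant. Conversely, for every $\Gamma$-equivariant local map $F$ and every $r\ge1$, some $\mathbb U$-network outputs $F(x)(p)$ whenever $Dx$ is not identically zero on $p+Q_r$.*

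*Suppose that the input is random and that, given all other pixels, each pixel takes each value with probability at most $1-\eta$. Then this network errs at a given pixel with probability at most $(1-\eta)^{4r^2}$.*

The last assumption holds for any image distribution once each bit is flipped independently with probability $\eta\in(0,\frac12]$. The symmetry group of the square has ten subgroups, which gives the bound of ten classes.

### 3.3. Deciding Universality

For a codeword $u$, let $u_j(X)=\sum_i u(i,j)X^i$ be its $j$-th row. We say that $\mathbb U$ has a *blind side of order $n$* if, possibly after one symmetry of the square is applied to all codewords,
$$u_j(\zeta)=0\qquad\text{for all }u\in\mathbb U\text{ and all }j>0,$$
where $\zeta$ is a primitive $n$-th root of unity. Row sums are odd, so $n=1$ never occurs. Blind sides can be found by factoring the rows.

**Theorem 2.** *A sub-codebook $\mathbb U$ is universal if and only if*

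*(i) no two distinct periodic images are confusable, and*

*(ii) $\mathbb U$ has no blind side of prime-power order.*

*There is an algorithm that takes $K$ and $\mathbb U$ as input and decides whether $\mathbb U$ is universal.*

**Theorem 3.** *Suppose that $\mathbb U$ has no blind side of any order, and let $F$ be a local map. Then one $\mathbb U$-network computes $F$ on all images if and only if, for each $M$, some $\mathbb U$-network computes $F$ on the images of period $M$. Given such a $\mathbb U$ and the finite rule of a rational-valued $F$, this is decidable.*

Applying Theorem 3 to the codewords of a second sub-codebook $\mathbb U'$ decides whether $\mathbb U$ reproduces all $\mathbb U'$-networks.

Both proofs use Lemma 1 to reduce to colorings killed by $D$. Once blind frequencies are filtered out, such a coloring satisfies linear recurrences over a finitely generated ring, even if it has infinitely many colors. A finite quotient then yields periodic images.

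### 3.4. Complexity Analysis

If $\mathbb U$ is universal, fix one network for each shift $T^q$, $q\in Q$, of a single binary channel. A BNN layer is a pointwise signed sum of shifted input channels. It can therefore be reproduced with $O_{\mathbb U}(C_{\rm in})$ operations per pixel for the shifts, followed by the original $K^2C_{\rm in}C_{\rm out}$ signed additions. Depth and operation count grow by a factor that depends only on $\mathbb U$.

## 4. Examples with $3\times3$ Kernels

For $K=3$, a side is blind exactly when it is constant in every codeword (order 3) or alternates in every codeword (order 6). Condition (ii) thus says that no side is constant in all codewords. Neither condition of Theorem 2 implies the other.

**Condition (i) cannot be removed.** Take the 192 kernels whose four edge midpoints sum to zero. This sub-codebook has trivial $\Gamma$ and no blind side. A checkerboard and a constant image both obey the table $A_u=(\sum_q u(q))\,\mathrm{Id}$, so they are confusable when they agree at the origin. This also shows that Theorem 1 needs its exceptional inputs.

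**Condition (ii) cannot be removed.** Take the 128 kernels with a constant top row. Differences of codewords give the shifts $T_1^{\pm1}$ and $T_2^{-1}$. These generate all shifts on any torus, so (i) holds. The top side is blind of order 3, so no network computes $T_2$ on all images. This also shows that Theorem 3 fails without an assumption on blind sides.

## 5. Conclusion

We have characterized the expressive power of stride-one binary networks with a shared sub-codebook and pointwise shortcuts. Away from striped inputs, it is determined by the common symmetries of the codewords. Universality on all inputs is decidable and can fail for only two reasons: confusable periodic images, or a blind side of prime-power order.

# Appendix

## A. Proofs of the Statements

### A.1. Proof of Property 1

(a) By induction, every channel is a function of some $c_x^t$, which takes finitely many values.

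For the converse, consider finitely many channels. A generic linear combination separates their possible value tuples, and every function of that combination is an affine combination of thresholded signs. So every pointwise function of channels is a channel. If $c_x^t$ is encoded by channels, then so is the $\pm1$-valued indicator of each of its values. Convolving these indicators with the codewords determines $c_x^{t+1}$.

(b) Necessity follows from (a). For sufficiency, consider the pairs $(x,x')$ with $F(x)(0)\ne F(x')(0)$ and $c_x^t(0)=c_{x'}^t(0)$. These sets are compact in the product topology, decrease with $t$, and have empty intersection. One of them is therefore empty, and (a) applies.

(c) Suppose $c_x(p)=c_{x'}(p')$. The finitely many distinct colors on $p+Q$ and $p'+Q$ already differ at some stage $t$. Equality at stage $t+1$ then shows that the two left sides of (1) agree, which defines the table. For the converse, induction using (1) gives maps $\theta_t$ with $c^t_{\theta\circ c}=\theta_t\circ c$ and $c^t_{\theta\circ c'}=\theta_t\circ c'$. $\square$

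If $c$ obeys a table, then so do its translates and the colorings $c\circ\gamma$ for $\gamma\in\Gamma$. Also $c^t_{x\circ\gamma}=c^t_x\circ\gamma$, so $x$ and $x\circ\gamma$ are confusable.

### A.2. Three Auxiliary Lemmas

Write $w^{(m)}=\sum_q w(q)T^{mq}$ for a dilated filter. Put $N=(2K^2)!$ and $\mathcal M=\{1,1+N,1+2N,\dots\}$. Let $\mathcal R$ be the unital complex algebra generated by all $u^{(m)}$ with $u\in\mathbb U$ and $m\in\mathcal M$.

**Lemma 2.** *For each table and each $w\in\mathcal R$, there is a linear operator $A_w$ such that $w[c]=A_w[c]$ for every coloring $c$ that obeys the table.*

**Proof.** Call $w$ *readable* if $(w[c])(p)$ depends only on the color $c(p)$, as $c$ ranges over the colorings that obey the table. Codewords are readable. Readable filters form an algebra, since $ww'[c]=A_{w'}A_w[c]$.

Let $w$ be readable, with integer coefficients whose absolute values sum to $K^2$. For a prime $\ell>2K^2$ we have $w^\ell\equiv w^{(\ell)}\pmod\ell$. If $c(p)=c'(p')$, the integer vectors $(w^{(\ell)}[c])(p)$ and $(w^{(\ell)}[c'])(p')$ are therefore congruent modulo $\ell$. Their entries have absolute value at most $K^2$, so they are equal. Thus $w^{(\ell)}$ is readable. Every prime factor of $m\in\mathcal M$ exceeds $2K^2$, so iteration finishes the proof. $\square$

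Put $\tau=(2k,2k-1)$. No nontrivial symmetry of the square fixes $\tau$.

**Lemma 3.** *There are an integer $L$ and a difference filter $E$, depending only on $K$, with the following property. Let $n\ge1$, and let $z$ be a vector-valued function on $\mathbb Z^2$. If $(wz)(jn\tau)=0$ for all $w\in\mathcal R$ and $0\le j\le L$, then $E^{(n)}z=0$.*

**Proof.** Fix a list $\mathbf q^*\in Q^r$ that contains every point of $Q$. For $\mathbf q\in Q^r$, define a linear map by
$$\lambda_{\mathbf q}(j,m_1,\dots,m_r)=j\tau+\sum_i m_iq_i .$$

Suppose that $\ker\lambda_{\mathbf q}\subseteq\ker\lambda_{\mathbf q^*}$ over $\mathbb Q$. Then $\lambda_{\mathbf q^*}=\gamma\lambda_{\mathbf q}$ for some linear map $\gamma$ of the plane, so $\gamma\tau=\tau$ and $\gamma q_i=q_i^*$. Hence $\gamma Q\supseteq Q$, and $\gamma Q=Q$ by counting. So $\gamma$ is a symmetry of the square that fixes $\tau$, which forces $\mathbf q=\mathbf q^*$.

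For each $\mathbf q\neq\mathbf q^*$ we can therefore choose $h_{\mathbf q}\in N\mathbb Z^{1+r}$ with
$$\lambda_{\mathbf q}(h_{\mathbf q})=0,\qquad v_{\mathbf q}:=\lambda_{\mathbf q^*}(h_{\mathbf q})\ne0.$$

Fix $u\in\mathbb U$. The hypothesis for $w=\prod_i u^{(m_i)}$ reads
$$\sum_{\mathbf q\in Q^r}\Big(\prod_i u(q_i)\Big)\,z\big(\lambda_{\mathbf q}(jn,\mathbf m)\big)=0\qquad(0\le j\le L,\ \mathbf m\in\mathcal M^r).$$
Take finite differences of this identity along all the vectors $nh_{\mathbf q}$, starting from $(Ln/2,\mathbf m)$. All arguments stay in the permitted range if $L$ is even and large enough, independently of $n$, and if all $m_i$ are large. Every term except that of $\mathbf q^*$ disappears. Therefore
$$\prod_{\mathbf q\neq\mathbf q^*}(T^{nv_{\mathbf q}}-1)\,z$$
vanishes at $Ln\tau/2+\sum_i m_iq_i^*$. The list contains all four unit vectors, so these points fill the coset $Ln\tau/2+\sum_iq_i^*+N\mathbb Z^2$.

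Repeat this with $N^2$ lists whose sums cover all residues modulo $N$, using a common $L$. Let $E$ be the product of all the resulting factors $T^{v_{\mathbf q}}-1$. Each factor preserves the cosets of $N\mathbb Z^2$, so $E^{(n)}z=0$ everywhere. $\square$

**Lemma 4.** *Let $c,c'$ obey the same table. Suppose that $c$ is injective on $p+Q_{n+1}$, where $n\ge1$, and that $c'(p')=c(p)$. Then some $\gamma\in\Gamma$ satisfies $c'(p'+\gamma q)=c(p+q)$ for all $q\in Q_n$.*

**Proof.** Translate so that $p=p'=0$. By induction on $j\le n+1$, we define $f:Q_j\to Q_j$ with $c'=c\circ f$, starting from $f(0)=0$.

Let $r\in Q_j$ with $j\le n$. By (1),
$$\sum_q u(q)[c'(r+q)]=\sum_q u(q)[c(f(r)+q)].$$
The right side contains $K^2$ distinct colors with nonzero coefficients. So $f$ extends to a bijection $r+Q\to f(r)+Q$ that preserves the entries of every codeword. These extensions are consistent because $c$ is injective.

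Two distinct translates of $Q$ share at least $K(K-1)$ points exactly when they differ by a unit vector. Hence $f$ maps unit steps in $Q_n$ to unit steps. It is injective on each unit square, so it agrees there with an isometry of the grid. Two adjacent unit squares lie in a common set $r+Q$, so their images are distinct and their isometries coincide.

Thus $f$ is a single isometry on $Q_n$. It fixes 0 and preserves all codewords, so it belongs to $\Gamma$. Take $\gamma=f^{-1}$. $\square$

### A.3. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Take $L,E$ from Lemma 3, and choose $\Delta$ with $\operatorname{supp}E\subseteq Q_\Delta$. Set
$$J=2|Q_2|+1,\qquad \rho=\max\{2JN,\,2L,\,32\Delta\}.$$
By van der Waerden's theorem [21], there is $W$ such that every labeling of $\{0,\dots,W\}$ by pairs of points of $Q_{3\rho+1}$ is constant on an arithmetic progression of length $L+1$. Define
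$$D=\prod_{n=1}^{W}E^{(Nn)}\prod_{a\ne a'\in Q_{3\rho+1}}(T^{a-a'}-1).$$
Assume $D[c]\ne0$. All colorings below obey the given table.

*Step 1: for every $p$, there is $m\in\mathcal M$ such that $c$ is injective on $p+m\tau+Q_{3\rho+1}$.*

Suppose not, and put $p_j=p+(1+Nj)\tau$. Label each $j\le W$ by a pair $a\ne a'$ with $c(p_j+a)=c(p_j+a')$. The label is constant on some progression $j_0,j_0+n,\dots,j_0+Ln$. By Lemma 2, the function $z=T^{p_{j_0}}(T^a-T^{a'})[c]$ satisfies the hypothesis of Lemma 3 with step $Nn$. Hence $E^{(Nn)}z=0$, and so $D[c]=0$, a contradiction.

*Step 2: let $p,m$ be as in Step 1. If $d(p')=c(p)$, then some $\gamma\in\Gamma$ satisfies*
$$d\big(p'+\gamma(m\tau+q)\big)=c(p+m\tau+q)\qquad\text{for all }q\in Q_\rho. \tag{2}$$

Translate so that $p=p'=0$. For $0\le j<J$, put $m_j=m+Nj$ and $b_j=c(m_j\tau)$. The coloring $c$ is injective on each set $m_j\tau+Q_{2\rho+1}$. For $e\in\{c,d\}$ and $q\in Q_2$, say that $(e,q)$ *hits* $j$ if $e(m_jq)=b_j$.

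Suppose that $(e,q)$ hits two indices $j\ne j'$. Lemma 4 gives $\gamma\in\Gamma$ with
$$e(m_jq+\gamma r)=c(m_j\tau+r)\qquad(r\in Q_{2\rho}).$$
In particular, $e$ is injective on $m_jq+Q_{2\rho}$. In this set, the color $b_{j'}$ occurs at the offsets $(m_{j'}-m_j)q$ and $(m_{j'}-m_j)\gamma\tau$. Therefore $q=\gamma\tau$. If $e=d$, this proves (2).

Suppose now that no pair $(d,q)$ hits two indices. Then every pair other than the pairs $(c,\gamma\tau)$, $\gamma\in\Gamma$, hits at most one index. Since $J>2|Q_2|$, some index $j$ is hit only by pairs $(c,\gamma\tau)$.

Take $w=(u^{(m_j)})^2\in\mathcal R$ for any $u\in\mathbb U$. The coefficient of $[b_j]$ in $(w[d])(0)$ is zero. The filter $u^2$ is $\Gamma$-invariant and $(c,\tau)$ hits $j$. So the coefficient of $[b_j]$ in $(w[c])(0)$ is a positive multiple of
$$(u^2)(\tau)=2\,u(k,k)\,u(k,k-1)\ne0.$$
This contradicts Lemma 2.

*Step 3: in any coloring $d$, a color of $c$ cannot occur at nine distinct points whose pairwise differences lie in $Q_\rho$.*

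Let the color be $c(p)$, and apply Step 2 to the nine points. Since $|\Gamma|\le8$, two of them, $p_1$ and $p_2$, receive the same $\gamma$. Then $d(p_1+\gamma m\tau)=d(p_2+\gamma m\tau)$. But (2) shows that $d$ is injective on $p_1+\gamma m\tau+Q_\rho$, a contradiction.

*Step 4: conclusion.*

Apply Step 2 to $c'$ at the origin, and let $d=c'\circ\gamma$. The colorings $c$ and $d$ agree on $m\tau+Q_\rho$, which contains $m\tau+j\tau$ for $0\le j\le L$. Lemmas 2 and 3 give $E([c]-[d])=0$.

Suppose that $c(q_0)=a\ne d(q_0)$, and let $z=\mathbf 1_{c=a}-\mathbf 1_{d=a}$. Fix a real linear form $\xi$ that is injective on $\mathbb Z^2$. Let $e$ minimize $\xi$ on $\operatorname{supp}E$. For $q\in\operatorname{supp}z$, the equation $(Ez)(q-e)=0$ yields another point of $\operatorname{supp}z$ in $q+Q_{2\Delta}$ with a larger value of $\xi$.

Starting from $q_0$, we obtain 17 distinct points of $\operatorname{supp}z$ with pairwise differences in $Q_{32\Delta}$. Nine of them have color $a$ in the same coloring, which contradicts Step 3. Hence $c=d$. $\square$

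**Proof of Theorem 1.** Equivariance follows from Property 1(a) and $c^t_{x\circ\gamma}=c^t_x\circ\gamma$.

If $Dx\ne0$, then $D[c_x]\ne0$, because $x$ is a linear image of $[c_x]$. By Lemma 1, every image $x'$ confusable with $x$ then has the form $x\circ\gamma$, so $F(x')(0)=F(x)(0)$.

Apply the compactness argument of Property 1(b) to the pairs in which $Dx$ is not identically zero on $Q_r$. This is a closed condition. We obtain $t$ such that $c^t_x(0)$ determines $F(x)(0)$ on these images. Property 1(a) supplies the network.

For the probability bound, order the equations $(Dx)(q)=0$, $q\in Q_r$, by increasing $\xi(q)$. Let $e$ maximize $\xi$ on $\operatorname{supp}D$. The equation at $q$ determines $x(q+e)$ from other pixels, and no earlier equation involves this pixel. So all the equations hold with probability at most $(1-\eta)^{|Q_r|}\le(1-\eta)^{4r^2}$. $\square$

### A.4. Periodic Quotients

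We use the following fact repeatedly. For a bounded function $z$ and $|\zeta|=1$,
$$(T^v-\zeta)^2z=0\quad\Longrightarrow\quad(T^v-\zeta)z=0. \tag{3}$$
Indeed, with $h=(T^v-\zeta)z$ we have $z(p+nv)=\zeta^nz(p)+n\zeta^{n-1}h(p)$, so $h=0$. The fact applies to $[c]$ one coordinate at a time.

Up to units, the irreducible factors of $D$ have the form $f=T^v-\zeta$, with $v$ primitive and $\zeta$ a root of unity. Complete $v$ to a basis $v,v'$ of $\mathbb Z^2$. Reducing a filter $w$ modulo $f$ gives a Laurent polynomial $w|_f$ in $s=T^{v'}$.

Call $f$ *two-sided* if both positive and negative powers of $s$ occur among the polynomials $u|_f$, $u\in\mathbb U$. Otherwise call it *one-sided*.

If $v$ is not parallel to an axis, the highest and lowest powers each come from a single corner of $Q$, so $f$ is two-sided. A one-sided factor therefore has the form $T_1-\zeta$ or $T_2-\zeta$, and it gives a blind side whose order is that of $\zeta$.

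Let $B=B_1(T_1)B_2(T_2)$ be the product of the distinct one-sided factors of $D$. Let $D_1$ be the product of the distinct two-sided factors. By (3), every bounded function killed by $D$ is killed by $BD_1$.

Fix a linear combination $u_*$ of codewords such that $u_*|_f$ has both positive and negative powers for every two-sided $f$. A generic combination works.

**Lemma 5.** *Some $g\in\mathcal R$ is divisible by $B$ and coprime to $D_1$. If $\mathbb U$ has no blind side, we may take $g=1$.*

**Proof.** If there is no blind side, then $B=1$, and $g=1$ works.

In general, let $N'$ be a multiple of $N$ and of the orders of all the roots $\zeta$ above. Let $\mathcal R'\subseteq\mathcal R$ be generated by the dilates with $m\equiv1\pmod{N'}$. For such $m$ and every factor $f$,
$$u^{(m)}|_f(s)=u|_f(s^m).$$

Let $f_0$ be one-sided and let $f$ be two-sided. We claim that some $w\in\mathcal R'$ has $w|_{f_0}=0$ and $w|_f\ne0$.

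Otherwise, $w|_{f_0}\mapsto w|_f(2)$ is a well-defined homomorphism on $\mathcal R'|_{f_0}$. After inverting $s$ if necessary, this algebra lies in $\mathbb C[s]$. Either it equals $\mathbb C$, or $\mathbb C[s]$ is integral over it. In both cases the homomorphism is evaluation at some $\sigma\in\mathbb C$, by the lying-over theorem in the second case. Therefore
$$u_*|_{f_0}\big(\sigma^{1+N'j}\big)=u_*|_f\big(2^{1+N'j}\big)\qquad(j\ge0).$$
Both sides are linear combinations of geometric sequences in $j$. The right side contains a ratio above 1 and a positive ratio below 1. On the left, the ratios all have modulus at least 1 or all have modulus at most 1. Geometric sequences with distinct ratios are linearly independent, so this is impossible. The claim follows.

For each $f$, multiply these elements over all $f_0$. The product is divisible by $B$ but not by $f$. A generic linear combination of the products is the required $g$. $\square$

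**Lemma 6.** *Let $c,c'$ obey the same table, with $D[c]=D[c']=0$. For every finite set of their colors, there is a map $\theta$ from colors to a finite set such that:*

- *$\theta\circ c$ and $\theta\circ c'$ are periodic;*
- *$\theta(a)\neq\theta(b)$ for all $a,b$ in the given set with $A_g[a]\ne A_g[b]$.*

**Proof.** For a two-sided factor $f$, both $s$ and $s^{-1}$ are integral over $\mathbb C[u_*|_f]$. So, for each of the four unit vectors $e$, the shift $T^e$ satisfies a monic equation over $\mathbb C[u_*]$ modulo $f$. Multiplying these equations over $f$ gives
$$T^{ne}+\sum_{0\le i<n}a_{e,i}(u_*)\,T^{ie}\equiv0\pmod{D_1}$$
for some polynomials $a_{e,i}$. We may take a common degree $n$.

Put $G=g[c]=A_g[c]$. Then $D_1G=0$, because $B$ divides $g$. Also $u_*G=A_{u_*}G$. Hence
$$G(p+ne)=-\sum_{0\le i<n}a_{e,i}(A_{u_*})\,G(p+ie). \tag{4}$$
The same holds for $G'=g[c']$.

Let $\mathcal O$ be the commutative ring generated over $\mathbb Z$ by the finitely many operators $a_{e,i}(A_{u_*})$. By (4), all values of $G$ and $G'$ lie in the $\mathcal O$-module $V$ generated by their values on one $n\times n$ box.

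A finitely generated module over a finitely generated commutative ring is residually finite. We recall the standard argument [22]. For $0\ne y\in V$, choose a maximal ideal $\mathfrak m$ containing the annihilator of $y$. Krull's intersection theorem gives $y\notin\mathfrak m^jV$ for some $j$. The module $V/\mathfrak m^jV$ is finite, because $\mathcal O/\mathfrak m$ is a finite field.

Choose a finite quotient module of $V$ that separates the distinct vectors $A_g[a]$ for the given colors. Let $\theta(a)$ be the image of $A_g[a]$. Equation (4) holds in this quotient. So along every row or column of $\theta\circ c$ and $\theta\circ c'$, any $n$ consecutive values determine both the next value and the previous one. There are finitely many such blocks. All rows and columns are therefore periodic with a common period. $\square$

### A.5. Proof of Theorem 2

**Necessity.** Condition (i) is necessary by Property 1(b).

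Suppose that the upper side is blind of order $n=\ell^a$, where $\ell$ is prime. Define
$$c(i,j)=\begin{cases}(j,\ i\bmod n),&j\ge1,\\ (j,\ i\bmod n/\ell),&j\le0.\end{cases}$$
For $b>0$, the cyclotomic polynomial $\Phi_n=(X^n-1)/(X^{n/\ell}-1)$ divides the row $u_b$. Hence
$$X^{n/\ell}u_b\equiv u_b\pmod{X^n-1}.$$
A pixel with $j\le0$ sees the upper half-plane only through these rows. So the left side of (1) is unchanged when that pixel moves by $(n/\ell,0)$. All of $c$ has horizontal period $n$, which handles the pixels with $j\ge1$. Thus $c$ obeys a table.

The colorings $c$ and $T_1^{n/\ell}c$ agree at the origin and differ at $(0,1)$. Property 1(c) gives two distinct confusable images, so $\mathbb U$ is not universal.

**Sufficiency.** Assume (i) and (ii). Suppose that $x\ne x'$ are confusable, and put $c=c_x$ and $c'=c_{x'}$.

Condition (i) forces $\Gamma$ to be trivial, since each nontrivial symmetry moves some periodic image. Lemma 1 therefore gives $D[c]=D[c']=0$.

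Let $d,d'$ be translates of $c$ or $c'$ with $d(0)=d'(0)$. If $g[d]\ne g[d']$, then Lemma 6 and Property 1(c) produce distinct confusable periodic images, contrary to (i). So $g[d]=g[d']$.

In particular, $g[c]=g[c']$. Let $H\subseteq\mathbb Z^2$ be the group of periods of this function. The preceding paragraph also shows:

$$\text{all occurrences of a given color, in }c\text{ and in }c',\text{ lie in one coset of }H. \tag{5}$$

We also need the following fact. There is an integer $M$ such that, for every finite-valued scalar function $z$,
$$Dz=gz=0\quad\Longrightarrow\quad Bz\text{ is }M\mathbb Z^2\text{-periodic}. \tag{6}$$
Indeed, $Bz$ is killed by the coprime filters $D_1$ and $g$. By taking resultants, it is killed by fixed nonzero polynomials $P_1(T_1)$ and $P_2(T_2)$. A finite-valued bi-infinite sequence that satisfies a linear recurrence is periodic, and its frequencies are zeros of the recurrence polynomial. So any common multiple $M$ of the orders of the roots of unity among the zeros of $P_1P_2$ works.

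*Case 1: $H$ has rank at most one.*

Choose a color $a$ with $z=\mathbf 1_{c=a}-\mathbf 1_{c'=a}\ne0$. By (5), $z$ is supported on a line. By (6), $Bz$ is periodic. It is also supported in a strip, so $Bz=0$.

A nonzero polynomial in $T_1$ acts injectively on functions with finite support in each row. The same holds for $T_2$ and columns. Hence $H$ is nonzero and parallel to an axis. Say $H=\mathbb Z(h,0)$ with $h\ge1$. Then $B_1(T_1)z=0$.

Let $y$ be either $\mathbf 1_{c=a}$ or $\mathbf 1_{c'=a}$. The function $(T_1^h-1)y$ is killed by $D$ and $g$, so the same argument gives
$$B_1(T_1)(T_1^h-1)\,y=0.$$
Regard $y$ as a sequence on its row, supported in a class $i_0+h\mathbb Z$. It has some period $hn$. Each of its frequencies is a zero of $B_1$ or an $h$-th root of unity. Put
$$P(X)=\sum_{0\le j<n}y(i_0+hj)X^j.$$
For $\zeta^{hn}=1$, the Fourier coefficient of $y$ at $\zeta$ is a nonzero multiple of $P(\zeta^{-h})$.

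Let $\omega\ne1$ be an $n$-th root of unity whose order is a power of a prime $\ell$. There is a root of unity $\zeta$ of $\ell$-power order with $\zeta^{-h}=\omega$. Then $\zeta^h\ne1$, and $B_1(\zeta)\ne0$ by (ii). Hence $P(\omega)=0$.

Thus $P$ is divisible in $\mathbb Z[X]$ by the product of the $\Phi_{\ell^b}$ over all prime powers $\ell^b>1$ dividing $n$. Since $\Phi_{\ell^b}(1)=\ell$, it follows that $n$ divides $P(1)$. But $0\le P(1)\le n$. So $y$ is either zero or the indicator of the whole coset.

Consequently $z$ is plus or minus that indicator, and it has nonzero mean along its row. This contradicts $B_1(T_1)z=0$, because $B_1(1)\ne0$.

*Case 2: $H$ has rank two.*

Replace $M$ by a multiple such that $M\mathbb Z^2\subseteq H$ and all zeros of $B_1$ and $B_2$ are $M$-th roots of unity. Apply (6) to $(T^v-1)\mathbf 1_{c=a}$ for $v\in M\mathbb Z^2$, and then use (3). This shows that $B[c]$ is $M\mathbb Z^2$-periodic.

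Since $B_1(1)B_2(1)\neq0$, the filter $B$ divides the box filter $S=\sum_{0\le i,j<M}T^{(i,j)}$. So the color histogram $S[c]$ is $M\mathbb Z^2$-periodic. It follows that $c$ has finitely many colors, and each occurs in every $2M\times2M$ window.

Moreover,
$$(T_1^M-1)(T_2^M-1)[c]=(T_1-1)(T_2-1)S[c]$$
is $M\mathbb Z^2$-periodic, so it vanishes by (3). Within each coset of $M\mathbb Z^2$, we therefore have
$$[c(i,j)]-[c(i',j)]=[c(i,j')]-[c(i',j')].$$
If the left side is nonzero for some $i,i',j$, then $c(i,j')$ is independent of $j'$. The identity then gives the same conclusion for every column of that coset. So on each coset, $c$ depends on only one coordinate.

We can thus write $c(i,j)=\Psi(\alpha_i,\beta_j)$ with finite-valued sequences $\alpha$ and $\beta$. Here $\alpha_i$ records $i\bmod M$ and the colors in column $i$ on the cosets where $c$ depends only on $i$. Likewise, $\beta_j$ records $j\bmod M$ and the colors in row $j$ on the remaining cosets.

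Let $n=2M+K$. Let $\mathcal X$ be the set of colorings all of whose $n\times n$ windows occur in $c$. Every member obeys the table and uses every color of $c$. Two periodic members can be translated to agree at the origin, and they are then equal by (i) and Property 1(c). So the periodic members are translates of one another, and there are finitely many of them.

*Claim: a member $d\in\mathcal X$ that has a period along one axis is periodic.*

Say that $d$ has horizontal period $h$. The members with this horizontal period are the bi-infinite walks in a finite directed graph. Its vertices are the admissible $h$-periodic strips of $n$ rows, and its edges join strips that overlap in $n-1$ rows.

Any finite piece of the walk $d$ extends along $d$ to a piece whose first and last vertices lie on closed walks. Closed walks describe periodic members. So a horizontal shift $\sigma$ carries the vertices of the first closed walk to those of the second. We can therefore extend the piece to end at $\sigma v$, where $v$ is its first vertex. Concatenating its images under $1,\sigma,\dots,\sigma^{h-1}$ gives a closed walk.

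Thus every finite band of rows of $d$ agrees with a periodic member. There are finitely many periodic members, so $d$ is one of them. This proves the claim.

Now repeat the part of $\alpha$ between two equal blocks of length $n$. This gives a periodic sequence $\tilde\alpha$ that still records $i\bmod M$ and whose blocks of length $n$ all occur in $\alpha$. The coloring $\Psi(\tilde\alpha_i,\beta_j)$ belongs to $\mathcal X$ and has a horizontal period, so it is periodic by the claim. Hence $\beta$ is periodic, and $c$ has a vertical period. By the claim again, $c$ is periodic.

The same argument applies to $c'$. So $x$ and $x'$ are distinct confusable periodic images, contrary to (i). This proves sufficiency.

**Decidability.** First test (ii), and answer "no" if it fails. Otherwise run two searches in parallel.

1. Search for $t$ such that $c_x^t(0)$ determines $x$ on $Q$ for all one-channel images. Each test involves only finitely many patterns. Success yields networks for the shifts, and hence for all local maps.
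2. Search for two distinct confusable periodic images. Each test is finite, because refinement on two $M\times M$ tori stabilizes within $2M^2$ rounds.

If $\mathbb U$ is universal, the first search halts by Property 1(a). Otherwise the second halts by the criterion just proved. $\square$

### A.6. Proof of Theorem 3

One direction is immediate. For the other, suppose that no $\mathbb U$-network computes $F$, and let $Q_n$ be the window of $F$. By Property 1(b), there are confusable images $x,x'$ with $F(x)(0)\ne F(x')(0)$. We construct confusable periodic images that agree with them on $Q_n$.

If $D[c_x]\ne0$ or $D[c_{x'}]\ne0$, then Lemma 1 gives $x'=x\circ\gamma$ for some $\gamma\in\Gamma$. Take any periodic $\tilde x$ that agrees with $x$ on $Q_n$, and pair it with $\tilde x\circ\gamma$.

Otherwise apply Lemma 6 with $g=1$. It gives a map $\theta$ that is injective on the colors of $c_x$ and $c_{x'}$ in $Q_n$, such that $\theta\circ c_x$ and $\theta\circ c_{x'}$ are periodic. A color determines its pixel value. So, for a suitable map $\sigma$, the images $\sigma\circ\theta\circ c_x$ and $\sigma\circ\theta\circ c_{x'}$ agree with $x$ and $x'$ on $Q_n$. They are confusable by Property 1(c).

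In either case, let $M$ be a common period of the new pair. No network computes $F$ on all images of period $M$.

For decidability, search in parallel for a stage $t$ at which $c_x^t(0)$ determines $F(x)(0)$, and for a confusable periodic pair on which $F$ differs at the origin. Exactly one search halts. $\square$

## B. Discussion and Limitation

The results concern expressive power. They do not show that training finds the networks, or that the simulations save storage. The model allows arbitrary pointwise mixing, and it excludes strides and any positional information supplied by zero padding.

The constants are very large. The filter $D$ comes from van der Waerden's theorem, the network sizes come from compactness, and we prove no explicit bound on the running time of the decision procedures.

Theorems 1 and 2 cover all sub-codebooks of odd kernel size. For non-universal sub-codebooks with a blind side, we do not know whether reproduction of an individual local map is decidable.
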